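# The Switching Cost of Pure Exploration in Asynchronous Federated Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often $M$ asynchronous agents must change arms in order to identify a near-best arm among $K$. In the algorithms of Wang et al. (2024), switching and communication are the same cost. We show that the two conflict once an agent's speed may depend on its arm, and we determine the trade-off up to constant factors for every fixed non-integer number $c$ of server contacts per agent. The optimal number of switches is $\Theta(MK)$ for $c<1$ and $\Theta(M\sqrt K+K\log M)$ for $1<c<2$. For $R<c<R+1$, it is of order $MK^{1/(R+1)}$ when $M\ge K$, and of order $K$ times the $R$-fold logarithm of $M$ when $K\ge M^2$. Our algorithm has near-optimal sample complexity. Our lower bound holds for randomized algorithms on every Gaussian instance, however many samples they use. We also prove gap-dependent bounds, and extend the algorithm to linear bandits with the dimension in place of $K$.

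## 1 INTRODUCTION

Pure exploration in multi-armed bandits (MAB) asks for an arm of nearly maximal mean from as few samples as possible (Even-Dar et al., 2006). In its federated version, $M$ agents share the sampling and report to a server. Wang et al. (2024) introduced the asynchronous form of this problem, in which agents act in an arbitrary order and only the active agent can reach the server. Their motivating example is a group of laboratories screening chemicals. There, changing arms is expensive, since it means setting up a new experiment.

The agents of Wang et al. change arms only after contacting the server. Their switching cost is therefore bounded through their communication cost, which is $\tilde O(MK)$ for MAB and $\tilde O(\max(M^2d,MK))$ for $d$-dimensional linear bandits. Nothing in the model ties the two costs together, however. One message can prescribe many arms, and many messages can prescribe the same arm. We therefore ask: *given a communication budget, how many switches does asynchronous pure exploration need?*

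We answer this question when the order of activation may depend on the arms that the agents hold, as it does when some experiments take longer than others. With about $cM$ contacts in total, the answer is a staircase in $c$. Theorems 1 and 2 determine it for all $M$ and $K$, and include the following cases.

| Contacts per agent | Optimal switching cost, up to constants |
|---|---|
| $0<c<1$ | $MK$ |
| $1<c<2$ | $M\sqrt K+K\log M$ |
| $R<c<R+1$, with $M\ge K$ | $MK^{1/(R+1)}$ |
| $R<c<R+1$, with $K\ge M^2$ | $K\log\cdots\log M$ ($R$ logarithms) |
| unrestricted | $K+M\log K$ |

Thus a constant factor in communication can be worth a polynomial factor in switching.

For the gap-dependent objective of Wang et al., we obtain near-optimal sample complexity with $\tilde O(M)$ contacts. The number of switches is $\tilde O(M+K)$ for MAB and $\tilde O(M+d)$ for linear bandits. We also show that adapting to unknown gaps forces an algorithm to face the trade-off again at every scale.

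## 2 RELATED WORK

**Distributed/federated pure exploration.** Hillel et al. (2013) and Tao et al. (2019) trade samples against synchronous rounds. Iterated logarithms appear in the round-limited sample bounds of Agarwal et al. (2017). Chen et al. (2022) show that sample-efficient algorithms must communicate at geometrically spaced times, an idea we use for Theorem 4. Our statistical rules are successive elimination (Even-Dar et al., 2006) and its design-based linear version (Soare et al., 2014; Fiez et al., 2019).

**Switching cost.** He et al. (2022), like Wang et al., bound switching by communication in an asynchronous environment. Simchi-Levi and Xu (2019) find phase transitions in single-agent regret as a function of a switching budget. We know of no earlier trade-off between switches and messages in federated pure exploration.

**Task allocation.** In the Write-All and Do-All problems, unreliable processors must complete a set of tasks (Buss et al., 1996; Alistarh et al., 2012; Chlebus et al., 2017). The last row of the table adapts the classical halving bound for Write-All. The closest precursor of the other rows is Kowalski and Shvartsman (2005). They relate work to message *delay* by keeping a geometrically shrinking set of tasks undone, and our roots of $K$ have the same origin.

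A single stage of our algorithm is a standard random disperser-type graph (Radhakrishnan and Ta-Shma, 2000). Single-stage replication against stragglers is also studied in gradient coding (Tandon et al., 2017; Charles et al., 2017; Glasgow and Wootters, 2021). Our contribution is the tight dependence on the total number of contacts, attained together with sample efficiency.

## 3 PRELIMINARIES

We write $[K]=\{1,\dots,K\}$ and $\|x\|_V^2=x^\top Vx$. Let $L(x)=1+\log x$, and let $L_R$ be its $R$-fold iterate, with $L_0(x)=x$. On $[1,\infty)$, $L$ is increasing and $1\le L(x)\le x$. A subscript on $O$, $\Omega$ or $\Theta$ names the only parameter on which the constant depends.

### 3.1 Federated Bandits

**MAB.** There are $M\ge2$ agents, a server and $K\ge2$ arms. Pulls of arm $k$ return independent draws from a $\sigma$-sub-Gaussian law with mean $\mu(k)$. The instance is *Gaussian* if these laws are $\mathcal N(\mu(k),\sigma^2)$.

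In gap-dependent statements, the best arm $k^*$ is unique and the gaps $\Delta_k=\mu(k^*)-\mu(k)$, $k\neq k^*$, are at most $2$. We set $\Delta_{k^*}=\min_{k\ne k^*}\Delta_k$.

**Linear bandits.** Here $\mu(k)=x_k^\top\theta^*$ for an unknown $\theta^*$. The contexts $x_k$ are known and distinct, and they span $\mathbb R^d$, where $d\ge2$.

### 3.2 Communication Model and Asynchronous Environment

**Communication model.** Every agent always *holds* an arm. In round $t$, one agent is activated and pulls the arm it holds. It may then *contact* the server, which means one upload and one download of any size. Finally it chooses the arm to hold next.

As in Wang et al., inactive agents do nothing, and neither the agents nor the server observes $t$. The server acts only during contacts, and at any contact it may stop and return an arm. Algorithms may be randomized.

**Asynchronous environment.** A possibly randomized *scheduler* chooses the active agent. It may use the held arms and the entire past, but it does not see rewards that have not been uploaded. For example, if a pull is recorded when its experiment finishes, then a laboratory that holds a slow chemical is activated late.

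### 3.3 Learning Objective

An algorithm is *$(\epsilon,\delta)$-correct* if, for every instance and scheduler, it returns an arm with mean below $\max_k\mu(k)-\epsilon$ with probability at most $\delta$. We measure three costs.

- The sample complexity $\tau$ is the number of rounds.
- The communication cost $C$ is the number of contacts. Wang et al. count each contact twice.
- The switching cost $S$ is the number of changes of held arms, plus $M$ for the initial set-ups.

## 4 ALGORITHM AND LOWER BOUNDS FOR FEDERATED MAB

An agent that is given an arm may never report on it. Giving every arm to every agent is safe, but costs $MK$ switches. We instead replicate the arms moderately, wait for some reports, and then replicate the few missing arms more heavily.

The progress of this scheme is described by a *chain* of real numbers $u_0\ge\dots\ge u_r\ge1$, where $u_i$ bounds the number of arms still missing after $i$ stages. Define

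$$
W(u)=\sum_{i=1}^r\Big[M\frac{u_{i-1}}{u_i}+u_{i-1}L\Big(\frac{u_{i-1}}{u_i}\Big)\Big]+Mu_r,
\qquad
F_R(M,K)=\min_{r\le R,\ u_0=K}W(u).
$$

The *halving chain* from $K$ is $u_i=\max(K2^{-i},1)$, with $r=\lceil\log_2K\rceil$.

**Proposition 1.**

1. $F_R(M,K)\ge\max\{MK^{1/(R+1)},\,KL_R(M)/2\}$.
2. $F_0=MK$ and $F_1=\Theta(M\sqrt K+K\log M)$. Moreover, $F_R=\Theta_R(MK^{1/(R+1)})$ if $M\ge K$, and $F_R=\Theta_R(KL_R(M))$ if $K\ge M^2$.
3. $F_R$ is nondecreasing in $K$, and $F_R(M,aK)\le aF_R(M,K)$ for $a\ge1$.
4. The halving chain has $W=O(K+M\log K)$ and $\sum_iu_i\le3K$.

**ListElim algorithm.** Algorithm 1 gathers $n$ rewards for each of a set of *tasks*, where each task is labelled with an arm. Algorithm 2 calls it once per elimination phase.

> **Algorithm 1: Collect**
>
> **Inputs:** a chain $u_0,\dots,u_r$, at most $u_0$ tasks, a quota $n$, and $\eta\in(0,1]$. Put $h=\lceil\eta M\rceil$ and $B=M+h$.
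>
> **Server.** Keep the first $n$ rewards received for each task. A task is *open* until it has $n$ rewards. Ignore rewards for tasks of earlier calls. For stage $i=0,\dots,r$:
>
> 1. Place $D_i$ copies of each open task on $B$ lists. If $i<r$, use Lemma 2, with $D_i=\lceil 8\frac Bh(\frac B{u_{i+1}}+L(\frac{u_i}{u_{i+1}}))\rceil$. If $i=r$, put one copy on every list, so that $D_r=B$.
> 2. Let each copy stand for $\lceil 2Bn/(D_ih)\rceil$ consecutive pulls of its arm.
> 3. End the stage when $h$ of its lists have been returned.
>
> Answer each contact with an unused list of the current stage, after making any change of stage or call that the contact causes.
>
> **Agent.** Execute the list in order, and return it with its rewards in the round of its last pull. If the list is empty, pull the held arm once, discard the reward and return the list.

At time zero, agent $m$ takes list $m$ of the first stage. This requires no communication, because those lists depend only on the inputs.

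> **Algorithm 2: ListElim**
>
> **Inputs:** $\epsilon$, $\delta$, $\eta$, accuracies $\epsilon_1>\epsilon_2>\cdots$, and a rule for choosing chains.
>
> Set $\mathcal A_1=[K]$. For phase $p=1,2,\dots$:
>
> 1. Call Collect with one task per arm of $\mathcal A_p$, a chain from $|\mathcal A_p|$, and quota $n_p=\lceil32\sigma^2\epsilon_p^{-2}\log(4Kp^2/\delta)\rceil$. Let $\hat\mu(k)$ be the sample means.
> 2. Set $\mathcal A_{p+1}=\{k\in\mathcal A_p:\hat\mu(k)\ge\max_{k'\in\mathcal A_p}\hat\mu(k')-\epsilon_p/2\}$.
> 3. If $|\mathcal A_{p+1}|=1$ or $\epsilon_p\le\epsilon$, return an arm of $\mathcal A_{p+1}$.

**The trade-off.** With a single phase, ListElim has the optimal switching cost for its communication budget.

**Theorem 1.** *Let $\epsilon>0$, let $c>0$ be a non-integer, and put $R=\lfloor c\rfloor$. Take $\epsilon_1=\epsilon$, $\eta=(c-R)/(R+1)$ and a chain attaining $F_R(M,K)$. Then ListElim is $(\epsilon,\delta)$-correct, and every execution satisfies*

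$$
C\le\lceil cM\rceil,\qquad S=O_c\big(F_R(M,K)\big),\qquad \tau=O_c\Big(\frac{\sigma^2K}{\epsilon^2}\log\frac K\delta+F_R(M,K)\Big).
$$

*With $\eta=1$ and the halving chain instead, $C=O(M\log K)$. The other two bounds then hold with absolute constants and with $K+M\log K$ in place of $F_R$.*

**Theorem 2.** *Let $\epsilon\ge0$, $\delta\le1/10$, $c>0$ and $R=\lfloor c\rfloor$. Fix an $(\epsilon,\delta)$-correct algorithm and any Gaussian instance.*

*(a) If, under every scheduler, the algorithm stops with $S\le s$ with probability at least $1-\delta$, then $s=\Omega(K+M\log K)$.*

*(b) If, under every scheduler, it stops with $S\le s$ and $C\le\lceil cM\rceil$ with probability at least $1-\delta$, then*

$$
s=\Omega\Big(\frac{(R+1-c)^2}{(R+1)^6}\,F_R(M,K)\Big).
$$

**Proof sketch of Theorem 2.** The scheduler picks an arm $k$ and suspends every agent that takes it up. A correct algorithm is unlikely to stop while this continues. To conceal $k$, the scheduler also suspends a few random agents, and the holders of a few random arms.

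The random agents limit the growth of the likelihood ratio for $k$ to an exponential in the number of agents that try $k$. This produces the logarithms of $M$. The random arms limit it to the order of the number of arms that one agent tries. This produces the roots of $K$. If $s$ is much smaller than $F_R$, then most agents miss $k$ between contacts $R+1$ times in a row, and the contact budget is exceeded.

**Remark 1.** The first term of $\tau$ in Theorem 1 is within a factor $O(\log K)$ of the worst-case centralized optimum (Mannor and Tsitsiklis, 2004). The second is necessary up to an additive $M$, by Theorem 2 and the inequality $S\le\tau+M$. The sample bound stated by Wang et al. has no term growing with $M$. Their agents, however, all hold the same arm after initialization, so a scheduler can make their algorithm spend $M$ pulls on that arm.

**Unknown gaps.** For $0\le\epsilon<1$ and a ratio $\lambda\ge2$, put

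$$
H_\epsilon=\sum_{k=1}^K\frac{\sigma^2}{\max(\Delta_k,\epsilon)^2},\qquad
P=1+\Big\lfloor\log_\lambda\frac2{\max(\Delta_{k^*},\epsilon)}\Big\rfloor .
$$

**Theorem 3.** *Let $R\ge0$ be an integer. Take $\epsilon_p=2\lambda^{-p}$, $\eta=1$ and chains attaining $F_R(M,|\mathcal A_p|)$. Then ListElim is $(\epsilon,\delta)$-correct, and with probability at least $1-\delta$,*

$$
C\le2(R+1)MP,\quad S=O\big(PF_R(M,K)\big),\quad
\tau=O\Big((R+1)\lambda^2H_\epsilon\log\frac{KP}\delta+PF_R(M,K)\Big).
$$

*With halving chains, $C=O(PM\log K)$. The other two bounds then hold without the factor $R+1$ and with $K+M\log K$ in place of $F_R$.*

**Theorem 4.** *Let $c>0$, $\delta\le1/10$, $\Gamma\ge1$ and $0<\Delta\le g_0\le1$. Let $M$ and $K$ exceed a constant depending on $c$. Consider a $(0,\delta)$-correct algorithm with the following guarantee: for every $g\in[\Delta,g_0]$, every Gaussian instance with all gaps in $[g,2g]$ and every scheduler, it stops within $\Gamma K\sigma^2/g^2$ rounds with probability at least $1-\delta$.*

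*Put $P'=\lfloor\log(g_0/\Delta)/\log(20\sqrt\Gamma)\rfloor$. On a Gaussian instance with all gaps equal to $\Delta$, some scheduler forces, with probability at least $1/4$,*

$$
C\ge cMP'/10\qquad\text{or}\qquad S=\Omega_c\big(P'F_{\lfloor c\rfloor}(M,K)\big).
$$

**Remark 2.** For $\epsilon=0$, the algorithm of Theorem 3 has this guarantee with $\Gamma=O_R(\lambda^2\log(KP/\delta))$ and with $g_0$ depending only on $M$ and $\sigma$. If $\lambda\ge\log(KP/\delta)$, $\Delta\le g_0^2$ and $P'\ge1$, then $P'=\Theta_R(P)$. In this regime both the factor $P$ and the function $F$ are necessary, up to a constant factor in the contact budget.

## 5 ALGORITHM FOR FEDERATED LINEAR BANDITS

For a distribution $\pi$ on $[K]$, let $V(\pi)=\sum_k\pi_kx_kx_k^\top$. Taking infima over those $\pi$ for which $V(\pi)$ is invertible, define

$$
\rho(\mathcal A)=\inf_\pi\max_{k,k'\in\mathcal A}\|x_k-x_{k'}\|^2_{V(\pi)^{-1}},\qquad
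\rho^*_\epsilon=\inf_\pi\max_{k\ne k^*}\frac{\|x_{k^*}-x_k\|^2_{V(\pi)^{-1}}}{\max(\Delta_k,\epsilon)^2}.
$$

**LinListElim algorithm.** Only step 1 of Algorithm 2 changes. The server chooses a design $\pi$ whose value is at most $2\rho(\mathcal A_p)$. Lemma 5 turns it into at most $17d$ tasks whose Gram matrix $G=\sum_{\text{tasks}}xx^\top$ satisfies $G\succeq dV(\pi)$. The server calls Collect with a chain from $17d$ and quota

$$
n_p=\Big\lceil\frac{16\sigma^2\rho(\mathcal A_p)}{d\,\epsilon_p^2}\log\frac{4K^2p^2}\delta\Big\rceil .
$$

It then sets $\hat\theta=G^{-1}\sum_{\text{tasks}}x\bar y$, where $\bar y$ is the task's mean reward, and $\hat\mu(k)=x_k^\top\hat\theta$.

**Theorem 5.** *Theorems 1 and 3 hold for LinListElim, with chains starting from $17d$, after the following replacements:*

- *$F_R(M,K)$ becomes $F_R(M,d)$;*
- *$K+M\log K$ becomes $d+M\log d$, and $M\log K$ becomes $M\log d$;*
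- *$\sigma^2K/\epsilon^2$ becomes $\sigma^2\rho([K])/\epsilon^2$, and $H_\epsilon$ becomes $\sigma^2\rho^*_\epsilon P$.*

**Remark 3.** The quantity $\sigma^2\rho_0^*\log(1/\delta)$ is the order of the centralized lower bound (Soare et al., 2014; Fiez et al., 2019). The contexts $e_1,\dots,e_d$ give a $d$-armed MAB, so Theorem 2 shows that $F_R(M,d)$ is optimal as a function of $M$ and $d$.

Halving chains reduce the $\tilde O(\max(M^2d,MK))$ contacts and switches of Wang et al. to $\tilde O(M)$ and $\tilde O(M+d)$, respectively. This comparison is within the model of Section 3. Their linear analysis is stated for conditionally sub-Gaussian noise, whereas ours uses independent rewards that are hidden from the scheduler until upload.

## 6 CONCLUSION

We showed that the optimal switching cost of asynchronous $(\epsilon,\delta)$-pure exploration with $\lceil cM\rceil$ contacts is $\Theta_c(F_{\lfloor c\rfloor}(M,K))$ for every non-integer $c$ and every $\epsilon>0$. It is attained with near-optimal sample complexity. Two points remain open. At an integer $c$, our results only place the cost between $F_c$ and $F_{c-1}$. For unknown gaps, we locate the steps of the staircase only up to a constant factor in the number of contacts.

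## References

- Agarwal, Agarwal, Assadi, Khanna (2017). Learning with limited rounds of adaptivity. COLT.
- Alistarh, Bender, Gilbert, Guerraoui (2012). How to allocate tasks asynchronously. FOCS.
- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. SIAM J. Comput.
- Buss, Kanellakis, Ragde, Shvartsman (1996). Parallel algorithms with processor failures and delays. J. Algorithms.
- Charles, Papailiopoulos, Ellenberg (2017). Approximate gradient coding via sparse random graphs. arXiv:1711.06771.
- Chen, Karthik, Tan, Chee (2022). Federated best arm identification with heterogeneous clients. arXiv:2210.07780.
- Chlebus, Gąsieniec, Kowalski, Schwarzmann (2017). Doing-it-All with bounded work and communication. Inf. Comput.
- Even-Dar, Mannor, Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR.
- Fiez, Jain, Jamieson, Ratliff (2019). Sequential experimental design for transductive linear bandits. NeurIPS.
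- Glasgow, Wootters (2021). Approximate gradient coding with optimal decoding. IEEE J. Sel. Areas Inf. Theory.
- He, Wang, Min, Gu (2022). A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. arXiv:2207.03106.
- Hillel, Karnin, Koren, Lempel, Somekh (2013). Distributed exploration in multi-armed bandits. NeurIPS.
- Kaufmann, Cappé, Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. JMLR.
- Kowalski, Shvartsman (2005). Performing work with asynchronous processors: message-delay-sensitive bounds. Inf. Comput.
- Mannor, Tsitsiklis (2004). The sample complexity of exploration in the multi-armed bandit problem. JMLR.
- Radhakrishnan, Ta-Shma (2000). Bounds for dispersers, extractors, and depth-two superconcentrators. SIAM J. Discrete Math.
- Simchi-Levi, Xu (2019). Phase transitions in bandits with switching constraints. arXiv:1905.10825.
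- Soare, Lazaric, Munos (2014). Best-arm identification in linear bandits. NeurIPS.
- Tandon, Lei, Dimakis, Karampatziakis (2017). Gradient coding: avoiding stragglers in distributed learning. ICML.
- Tao, Zhang, Zhou (2019). Collaborative learning with limited interaction. FOCS.
- Wang, Li, Song, Wang, Gu, Wang (2024). Pure exploration in asynchronous federated bandits. UAI. arXiv:2310.11015.

## A PROOF OF PROPOSITION 1

**Part 1.** The $r+1$ numbers $u_0/u_1,\dots,u_{r-1}/u_r,u_r$ have product $K$. One of them is therefore at least $K^{1/(R+1)}$, which gives the first bound.

For the second, put $w_i=W(u)/u_i\ge1$. Then $w_r\ge M$ and $L(w_i/w_{i-1})\le w_{i-1}$. Since $2w\le e^w$,

$$
2w_i\le2w_{i-1}e^{w_{i-1}-1}\le e^{2w_{i-1}-1},
$$

that is, $L(2w_i)\le2w_{i-1}$. Hence $L_R(M)\le L_r(2w_r)\le2w_0=2W(u)/K$.

**Part 2.** The value of $F_0$ is immediate, and part 1 gives the lower bounds. For the upper bounds, let $R\ge1$.

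- If $R=1$, take $u_1=\max(\sqrt K,K/M)$. The cost is at most $2M\sqrt K+KL(M)+K$.
- If $M\ge K$, take $u_i=K^{1-i/(R+1)}$ for $i\le R$. Since $L(x)\le x$, the cost is at most $(2R+1)MK^{1/(R+1)}$.
- If $K\ge M^2$, take $u_i=K/L_{R-i}(M)$ for $1\le i\le R$. Then $u_{i-1}/u_i\le L_{R-i}(M)\le M$. The term $u_0L(u_0/u_1)$ equals $KL_R(M)$, and each of the other $2R$ terms is at most $K$.

**Parts 3 and 4.** For $1\le K'\le K$, replacing each $u_i$ by $\min(u_i,K')$ increases no term of $W$. Replacing each $u_i$ by $au_i$ multiplies each term by at most $a$. The halving chain has ratios at most $2$, $\sum_{i<r}u_i\le2K$ and $u_r=1$. ∎

## B PROOF OF THEOREMS 1 AND 3

**Lemma 1.** *Under every scheduler, a call of Collect terminates and has the following properties.*

1. *Each stage has at most $M-1+h$ contacts. The first stage of the first call has $h$.*
2. *The lists of the call cause at most $33W(u)/\eta$ switches and at most $(4n\sum_iu_i+35W(u))/\eta$ pulls, including those made after the call ends.*
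3. *Given the history at the start of the call, the kept rewards are independent, and each task has $n$ draws from the law of its arm.*

The proof of Lemma 1 is at the end of this section.

### B.1 Correctness

By Lemma 1(3) and Lemma 6, a given sample mean in phase $p$ errs by more than $\epsilon_p/4$ with probability at most $\delta/(2Kp^2)$. So the following event has probability at least $1-\delta$:

$$
\mathcal I=\{\text{in every phase }p,\text{ all differences }\hat\mu(k)-\hat\mu(k')\text{ on }\mathcal A_p\text{ err by at most }\epsilon_p/2\}.
$$

On $\mathcal I$, a best arm is never eliminated, and every arm of $\mathcal A_{p+1}$ is within $\epsilon_p$ of it. The returned arm is therefore within $\epsilon$ of the best.

### B.2 Upper Bound the Three Costs

Rounding up the quota costs only $O(W(u)/\eta)$ pulls, because $\sum_iu_i\le W(u)$. Also, $\sum_iu_i\le(R+1)u_0$ when $r\le R$, and $\sum_iu_i\le3u_0$ for halving chains.

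In Theorem 1 there is one call, so the bounds on $S$ and $\tau$ follow from Lemma 1(2) and Proposition 1(4). For $\eta=(c-R)/(R+1)$, we use $h<\eta M+1$ and $r\le R$ to get

$$
C\le h+r(M-1+h)<\big(r+(r+1)\eta\big)M+1\le cM+1 .
$$

Hence $C\le\lceil cM\rceil$. For $\eta=1$, a call has at most $2(r+1)M$ contacts.

For Theorem 3, work on $\mathcal I$. If phase $p$ is run, then $|\mathcal A_p|\ge2$ and $\epsilon<\epsilon_{p-1}$, where $\epsilon_0=2$. Therefore

$$
\max(\Delta_k,\epsilon)\le\epsilon_{p-1}=\lambda\epsilon_p\qquad\text{for all }k\in\mathcal A_p. \tag{1}
$$

So there are at most $P$ phases. Summing a geometric series for each arm gives $\sum_p|\mathcal A_p|\sigma^2/\epsilon_p^2\le\frac43\lambda^2H_\epsilon$. The theorem follows by adding the bounds of Lemma 1 over the phases and using Proposition 1(3) and (4). ∎

### B.3 Proof of Lemma 1

We first construct the lists.

**Lemma 2.** *Let $a\ge u\ge1$ and $D=\lceil8\frac Bh(\frac Bu+L(\frac au))\rceil$. One can place $D$ copies of each of at most $a$ tasks on $B$ lists so that, for any $h$ lists, fewer than $u$ tasks have fewer than $Dh/(2B)$ copies on those lists.*

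*Proof.* Put each copy on an independent uniformly random list. Fix $h$ lists and $v=\lceil u\rceil$ tasks. By Lemma 6, all $v$ tasks have too few copies on these lists with probability at most

$$
e^{-vDh/(8B)}\le e^{-B}(ea/u)^{-v}.
$$

There are at most $2^B$ choices of lists and at most $(ea/v)^v\le(ea/u)^v$ choices of tasks. The total failure probability is at most $(2/e)^B<1$. ∎

*Proof of Lemma 1.* A list is issued either to an agent that has not yet had one in this stage, or after one of the stage's first $h-1$ returns. So $B$ lists suffice. Every round uses one pull of an issued list, so every stage ends.

Suppose that at most $u_i$ tasks are open at the start of stage $i$. A task with at least $D_ih/(2B)$ copies on the $h$ returned lists receives at least $n$ rewards. By Lemma 2, at most $u_{i+1}$ tasks remain open if $i<r$. None remains open if $i=r$.

(1) Apart from its own $h$ returns, a stage sees at most one outdated list from each agent. It sees none from the agent whose contact opened it. The very first stage sees no outdated lists.

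(2) Every switch is the start of a copy. We have $B\le2M$ and $B/h\le2/\eta$. So stage $i<r$ has at most

$$
u_iD_i\le\frac{33}\eta\Big[M\frac{u_i}{u_{i+1}}+u_iL\Big(\frac{u_i}{u_{i+1}}\Big)\Big]
$$

copies, and stage $r$ has at most $2Mu_r$. The lists of stage $i$, including the empty ones, contain at most $4nu_i/\eta+u_iD_i+2M$ pulls. Sum over $i$ and use $(r+1)M\le W(u)$.

(3) Before a reward is uploaded, it affects neither the agent's actions nor the scheduler. We may therefore generate it at upload, by reading the next entry of an independent i.i.d. sequence attached to its task. Whatever the schedule, the server keeps exactly the first $n$ entries of each sequence. ∎

## C PROOF OF THEOREM 2

**Lemma 3.** *Fix an $(\epsilon,\delta)$-correct algorithm, a Gaussian instance, a scheduler and an arm $k$. The probability of stopping without having pulled $k$ is at most $2\delta$.*

*Proof.* The law of the execution before the first pull of $k$ does not depend on $\mu(k)$. Taking $\mu(k)$ very large shows that the algorithm returns another arm without pulling $k$ with probability at most $\delta$. Taking $\mu(k)$ very small gives the same bound for returning $k$. ∎

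### C.1 Unrestricted Communication

Clearly $s\ge M$. Under round robin, Lemma 3 and Markov's inequality show that the algorithm stops with more than $K/2$ arms unpulled with probability at most $4\delta<1-\delta$. Hence $s\ge K/2$.

Let $q=\lfloor\log_2K\rfloor$. Label $2^q$ of the arms by binary strings of length $q$, and draw $k$ uniformly among them. Let $Q_i$ be the set of labelled arms that share their first $i$ bits with $k$. In stage $i=1,\dots,q$, the scheduler takes the agents in turn, and activates each for as long as it holds an arm outside $Q_i$. Afterwards it uses round robin.

Let $X$ count the pairs $(i,m)$ such that stage $i$ is reached and agent $m$ holds an arm of $Q_i$ at its start. The execution before stage $i$ is independent of the $i$-th bit of $k$. So $\mathbb EX\le qM/2$, and $X\le3qM/4$ with probability at least $1/3$.

Arm $k$ is not pulled during the stages. By Lemma 3, with probability at least $1-3\delta>2/3$ all stages finish and $S\le s$. Some execution therefore has both properties. In it, each pair not counted by $X$ forces a switch, so $s\ge qM/4$. This proves (a).

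### C.2 Limited Communication

Put

$$
j=\lfloor c\rfloor+1,\qquad\beta=\frac{j-c}{22j^2},\qquad\kappa=\frac{\beta^2}{24j^2},\qquad\ell=\Big\lceil\frac s{\beta M}\Big\rceil .
$$

**The attack on arm $k$.** All agents start *live*, and there are $j$ stages. In stage $i$, the scheduler draws a set $Z_i$ that contains each agent with probability $\beta$, and a set $Y_i$ that contains each arm with probability $\beta/\ell$. All these draws are independent. It then treats the live agents in index order.

- An agent in $Z_i$ is dropped at once.
- Any other agent is activated repeatedly until it has made one contact. It is dropped instead if, before that contact, it holds an arm of $Y_i\cup\{k\}$ or takes up its $(\ell+1)$-th distinct arm of the stage.

Dropped agents cease to be live and are not activated again during the attack. In particular, arm $k$ is never pulled. The attack is *completed* if stage $j$ finishes and the algorithm has not stopped.

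**Lemma 4.** *Suppose that $\max(M,K/2)\le s<\kappa F_{j-1}(M,K)$. Fix any algorithm, instance and starting state, and attack a uniformly random arm. The probability that the attack is completed with fewer than $cM$ contacts and at most $s$ switches is at most $1/5$.*

To prove (b), run the attack from time zero and follow it with round robin. By Lemma 3 and the hypothesis, with probability at least $1-3\delta>1/5$ the attack is completed and the algorithm later stops with $S\le s$ and $C\le\lceil cM\rceil$. Stopping takes a further contact, so the attack then contains at most $\lceil cM\rceil-1<cM$ contacts. Section C.1 gives $s\ge\max(M,K/2)$. Lemma 4 therefore forces $s\ge\kappa F_R(M,K)$. ∎

### C.3 Proof of Lemma 4

Set $u_0=K$ and, for $i\ge1$,

$$
z_i=\frac{10jM\ell}{u_{i-1}},\qquad u_i=\frac{u_{i-1}}{\min\{\ell/\beta,\ \beta^{-z_i}\}} .
$$

We will show that $z_i$ is likely to bound the number of agents that try arm $k$ in stage $i$.

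**Step 1: $z_i\le\beta M$ for all $i\le j$.** Otherwise let $r+1\le j$ be the first index that fails. Then $u_r<10j\ell/\beta$. For $1\le i\le r$ we have $u_{i-1}\ge10j\ell/\beta$, and hence $u_i\ge1$. So $u_0,\dots,u_r$ is a chain. Its terms satisfy

$$
M\frac{u_{i-1}}{u_i}\le\frac{M\ell}\beta,\qquad
u_{i-1}L\Big(\frac{u_{i-1}}{u_i}\Big)\le K+10jM\ell\log\frac1\beta,\qquad
Mu_r\le\frac{10jM\ell}\beta .
$$

Moreover, $K\le2s\le M\ell/\beta$ and $M\ell\le s/\beta+M\le2s/\beta$. Thus $F_{j-1}\le12j^2M\ell/\beta\le s/\kappa$, contrary to the hypothesis.

**Step 2: the process of live sets.** Let $\omega$ consist of all coins of the algorithm and a table of future rewards for each agent and arm. No participant observes $t$. So, given $\omega$, an agent's behavior up to its next contact is determined by its own state.

For an agent $m$ that is live at the start of stage $i$, imagine activating it until its next contact, or forever if there is none. Let $U_{i,m}$ be the set of the first $\ell$ distinct arms it would pull, or all of them if there are fewer. Call $m$ *prompt* if it would make a contact having pulled at most $\ell$ distinct arms. Put $\mathcal M_0=[M]$ and

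$$
\mathcal M_i=\{m\in\mathcal M_{i-1}\setminus Z_i:\ m\text{ is prompt and }U_{i,m}\cap(Y_i\cup\{k\})=\emptyset\}. \tag{2}
$$

The states for stage $i+1$ are obtained by running each member of $\mathcal M_i$, in index order, through one contact. We extend the algorithm arbitrarily beyond its stopping time, so that this process is always defined for $j$ stages.

An agent sends nothing in the stage in which it is dropped. Hence, in a completed attack, $\mathcal M_i$ is exactly the live set after stage $i$. Furthermore, promptness and the sets $U_{i,m}$ are functions of $\mathcal H_{i-1}=(\omega,\mathcal M_1,\dots,\mathcal M_{i-1})$ alone. So are the counts

$$
v_i(k)=|\{m\in\mathcal M_{i-1}:k\in U_{i,m}\}|,\qquad\text{which satisfy}\quad\sum_{k=1}^Kv_i(k)\le M\ell .
$$

**Step 3: few agents try arm $k$.** Let $\mathbb P_k$ be the law of this process. Let $\mathbb P_0$ be its law when $\{k\}$ is deleted from (2).

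Given $\mathcal H_{i-1}$, the law of $\mathcal M_i$ under $\mathbb P_k$ can be obtained from its law under $\mathbb P_0$ in either of two ways:

- by conditioning on $k\in Y_i$, an event of probability $\beta/\ell$;
- by conditioning on $Z_i$ containing all the agents counted by $v_i(k)$, an event of probability $\beta^{v_i(k)}$.

Consequently, for every set $A$ of agents,

$$
\mathbb P_k(\mathcal M_i=A\mid\mathcal H_{i-1})\le\min\{\ell/\beta,\ \beta^{-v_i(k)}\}\;\mathbb P_0(\mathcal M_i=A\mid\mathcal H_{i-1}). \tag{3}
$$

When $v_i(k)\le z_i$, the factor in (3) is at most $u_{i-1}/u_i$.

Let $E_i(k)$ be the event that $i$ is the first index with $v_i(k)>z_i$. It is determined by $\mathcal H_{i-1}$. Multiplying (3) over the first $i-1$ stages gives

$$
\mathbb P_k(E_i(k))\le\frac K{u_{i-1}}\,\mathbb P_0\big(v_i(k)>z_i\big).
$$

For every history, at most $M\ell/z_i$ arms have $v_i(k)>z_i$. Therefore

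$$
\frac1K\sum_{k=1}^K\mathbb P_k(E_i(k))\le\frac{M\ell}{u_{i-1}z_i}=\frac1{10j}.
$$

Together with Step 1, this shows that $\sum_{i\le j}v_i(k)\le j\beta M$ with probability at least $9/10$.

**Step 4: counting contacts.** Consider the pairs $(i,m)$ with $m\in\mathcal M_{i-1}$ for which $m\in Z_i$ or $U_{i,m}\cap Y_i\ne\emptyset$. Their expected number is at most $2j\beta M$. With probability at least $9/10$, their number is at most $20j\beta M$.

This bound and that of Step 3 hold together with probability at least $4/5$. Suppose that they do, and that the attack is completed with at most $s$ switches. A dropped agent counted by neither bound took up an $(\ell+1)$-th arm, so it switched at least $\ell$ times. There are at most $s/\ell\le\beta M$ such agents.

In total, at most $22j\beta M=(1-c/j)M$ agents are dropped. At least $cM/j$ agents remain, and each has made $j$ contacts. The attack therefore contains at least $cM$ contacts. ∎

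**Remark 4 (schedulers that see only completed pulls).** Suppose that $0<\epsilon\le\sigma/(10\sqrt{jM})$ and that all means lie within $\epsilon$ of each other. Then (b) holds even if held arms are hidden from the scheduler.

In this case, drop an agent just after it *pulls* an offending arm without making a contact. Define $U_{i,m}$ and promptness from the rounds strictly before the contact round. The proof of Lemma 4 is unchanged, and $k$ is now pulled at most $jM$ times.

By Lemma 7, shifting $\mu(k)$ by $\pm3\epsilon$ changes the probability of any event during the attack by at most $0.15$. As in Lemma 3, the algorithm stops during the attack with probability at most $2\delta+0.3$. The argument of Section C.2 applies, since $1-3\delta-0.3>1/5$.

## D PROOF OF THEOREM 4

We may assume $P'\ge1$. Use the attack of Section C.2 with $s=\kappa F_{\lfloor c\rfloor}(M,K)/2$. For large $M$ and $K$, we have $K\ge20$, and Proposition 1(1) gives $s\ge\max(M,K/2)$.

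For $1\le p\le P'$, put $g_p=g_0(20\sqrt\Gamma)^{-p}\ge\Delta$ and $T_p=\lfloor\Gamma K\sigma^2/g_p^2\rfloor$. Let $T_0=0$. After round $T_{p-1}$, the scheduler attacks a fresh uniformly random arm $k_p$. It abandons the attack after round $T_p$ if it is unfinished. Outside the attacks it uses round robin.

Fix $p$, and let $\mu$ be the given instance. Obtain $\mu'$ by raising the mean of $k_p$ to $\mu(k^*)+g_p$. The shift is at most $2g_p$, and all gaps of $\mu'$ lie in $[g_p,2g_p]$.

Observe $k_p$ and the execution until the algorithm stops or attack $p$ ends. In this period, $k_p$ is pulled only during the first $T_{p-1}$ rounds. Under $\mu$, those rounds are independent of $k_p$, so the expected number of such pulls is at most $T_{p-1}/K$. By Lemma 7, averaged over $k_p$, the divergence between the observations under $\mu$ and $\mu'$ is at most

$$
\frac{\Gamma\sigma^2}{g_{p-1}^2}\cdot\frac{(2g_p)^2}{2\sigma^2}=\frac1{200}.
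$$

Their total variation distance is therefore at most $1/20$.

If attack $p$ is not completed, the observation ends in one of two ways.

- The algorithm returns $k_p$. Under $\mu$, this has probability at most $\delta+1/K$.
- The algorithm returns another arm, or is still running after round $T_p$. This has probability at most $2\delta$ under $\mu'$, and hence at most $2\delta+1/20$ under $\mu$.

So under $\mu$, attack $p$ is completed with probability at least $3/5$. Call an attack *expensive* if it contains at least $cM$ contacts or more than $s$ switches. Applying Lemma 4 conditionally on the state after round $T_{p-1}$ shows that attack $p$ is expensive with probability at least $2/5$.

The number of expensive attacks is at most $P'$ and has mean at least $2P'/5$. It is thus at least $P'/5$ with probability at least $1/4$. In that case $C\ge cMP'/10$ or $S\ge sP'/10$. ∎

## E PROOF OF THEOREM 5

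**Lemma 5.** *For every distribution $\pi$ on $[K]$, there is a multiset of at most $17d$ arms whose Gram matrix satisfies $G\succeq dV(\pi)$.*

Let $y=x_k-x_{k'}$ with $k,k'\in\mathcal A_p$. By Lemma 1(3), given the earlier phases, $y^\top(\hat\theta-\theta^*)$ is centered and sub-Gaussian with variance proxy

$$
\frac{\sigma^2\|y\|^2_{G^{-1}}}{n_p}\le\frac{2\sigma^2\rho(\mathcal A_p)}{d\,n_p}.
$$

It exceeds $\epsilon_p/2$ in absolute value with probability at most $\delta/(2K^2p^2)$. So the event $\mathcal I$ of Section B.1 again has probability at least $1-\delta$. Correctness, inequality (1) and the bound on the number of phases follow as before.

Every chain starts from $17d$, and $F_R(M,17d)\le17F_R(M,d)$. Lemma 1 now gives the bounds on $C$ and $S$ as in Section B.2. It also bounds the number of pulls caused by phase $p$ by

$$
O\Big(\frac{R+1}\eta\cdot\frac{\sigma^2\rho(\mathcal A_p)}{\epsilon_p^2}\log\frac{Kp}\delta+\frac{W(u)}\eta\Big),
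$$

without the factor $R+1$ for halving chains. This settles the single-phase case. For several phases, (1) and the triangle inequality through $x_{k^*}$ give $\rho(\mathcal A_p)\le4\lambda^2\epsilon_p^2\rho^*_\epsilon$. Summing over at most $P$ phases finishes the proof. ∎

*Proof of Lemma 5.* Apply Lemma 8 to the vectors $\sqrt{\pi_k}\,(x_k,1)\in\mathbb R^{d+1}$. It gives weights $s_k$, of which at most $4(d+1)$ are nonzero. The upper-left block gives $\sum_ks_k\pi_kx_kx_k^\top\succeq V(\pi)$, and the last diagonal entry gives $\sum_ks_k\pi_k\le9$. Take $\lceil ds_k\pi_k\rceil$ copies of arm $k$. Their total number is at most $9d+4(d+1)\le17d$. ∎

## F AUXILIARY LEMMAS

**Lemma 6 (Chernoff bounds).** *A centered sub-Gaussian variable $X$ with variance proxy $v$ satisfies $\mathbb P(|X|>a)\le2e^{-a^2/(2v)}$ for $a>0$. Variance proxies add over independent sums. A binomial variable with mean $b$ is below $b/2$ with probability at most $e^{-b/8}$.*

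**Lemma 7 (divergence decomposition and Pinsker's inequality; see Kaufmann et al., 2016).** *Let two Gaussian instances differ only in the mean of arm $k$, by an amount $a$. Observe an execution up to a stopping time, and let $N_k$ be the number of pulls of $k$. The divergence between the two laws is $\mathrm{KL}=\mathbb E[N_k]\,a^2/(2\sigma^2)$, with the expectation taken under the first. The total variation distance between any two laws is at most $\sqrt{\mathrm{KL}/2}$.*

**Lemma 8 (Batson et al., 2012).** *Let $v_1,\dots,v_K\in\mathbb R^n$ and $V=\sum_kv_kv_k^\top$. There are weights $s_k\ge0$, at most $4n$ of them nonzero, such that $V\preceq\sum_ks_kv_kv_k^\top\preceq9V$.*
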